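\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xlp}{\bar{x}}
\newcommand{\nm}[1]{\lVert #1\rVert_1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}{Example}

\title{\bf Sparse visible points and nearly strongest cuts\\ for multilinear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

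\begin{abstract}
A cut that separates a point from a closed set is valid as soon as it holds on
the part of the set that is visible from that point. We show that, up to a
relative error in the coefficients, a far smaller part can suffice. Consider one
constraint that is multilinear of degree $d\ge2$ in non-negative variables which
have no upper bounds and vanish at the point to be separated. If a cut holds at
the visible points where at most
\[
  k=O\big(\min\{d/\varepsilon^{4/3},\ d^{3/2}/\varepsilon\}\big)
\]
of these variables are non-zero, then multiplying their positive coefficients by
$1+\varepsilon$ makes the cut valid. The bound depends neither on the number of
variables nor on the coefficients of the constraint, and it is optimal up to an
absolute constant for all $d$ and all $\varepsilon\le1$. It extends to
polynomials that are concave in each variable and, with one more factor
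$\log(2/\varepsilon)$, to integer variables.

For continuous variables that all vanish at the point, and fixed $d$, we obtain a
polynomial-time approximation scheme for the deepest cut with non-negative
coefficients along a positive direction. Under Gap-ETH and for small
$\varepsilon$, the order of the exponent in the underlying validity test cannot
be improved.

{\bf Keywords:} Separation problem, Visible points, Reverse polar, Multilinear
constraints, Corner relaxation, Mixed-integer nonlinear programming.
\end{abstract}

\section{Introduction}

Solvers for mixed-integer nonlinear programs (MINLP) repeatedly look for linear
inequalities that are valid for a closed set $S$ and violated by a point
$\xlp\notin S$. After scaling, these inequalities form the \emph{reverse
polar}~\cite{Balas98}
\[
  S^{\xlp}=\{a : a^\T(x-\xlp)\ge1 \text{ for all } x\in S\}.
\]
Serrano~\cite{Serrano} calls a set $V$ a \emph{generator} if
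$V^{\xlp}=S^{\xlp}$. He shows that one generator is the set $V_S(\xlp)$ of
\emph{visible points}~\cite{DHZ}, the points $x\in S$ such that the segment from
$\xlp$ to $x$ contains no other point of $S$. He also identifies the smallest
closed convex generator, but its definition involves the convex hull of $S$. His
paper ends by asking whether a domain tighter than $V_S(\xlp)$ can be exploited
efficiently, and what can be said in the presence of integer variables.

We study these questions for sets of the form
\begin{equation}\label{eq:S}
  S=\{(z,u)\in\Omega\times\R^n_+ : g(z,u)\le0,\ u_i\in\Z \text{ for } i\in I\},
  \qquad \xlp=(\bar z,0)\notin S.
\end{equation}
Here $\Omega\subseteq\R^f$ is closed and $g$ is continuous. For every
$z\in\Omega$, the function $g(z,\cdot)$ is a polynomial of degree at most $d$
that is \emph{edge-concave}~\cite{Tardella}, that is, concave in each single
variable on $\R^n_+$. All multilinear polynomials are edge-concave. So are all
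polynomials in which every monomial that is not square-free has a non-positive
coefficient.

The set \eqref{eq:S} is a corner relaxation in the sense of Gomory~\cite{Gomory}.
Given a multilinear constraint on a box and an infeasible point of the box, let
$u$ measure the distances to the bounds that are active at that point, let $z$
collect the other variables, and drop the opposite bounds on $u$.

Our candidate for a tighter domain is the set of \emph{sparse visible points},
\[
  V_k=\{(z,u)\in V_S(\xlp) : u \text{ has at most } k \text{ non-zero entries}\}.
\]
It is a union of at most $n^k$ pieces of dimension at most $f+k$. It is usually
not a generator, but we will see that it is nearly one for a value of $k$ that
does not depend on $n$.

\begin{example}\label{ex:intro}
Let $f=0$, $I=\emptyset$ and $g(u)=1-u^\T Au$, where $A$ is a symmetric Paley
conference matrix. Thus $A$ has zero diagonal, entries $\pm1$ elsewhere, and
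$A^2$ is $n-1$ times the identity. The whole surface $g=0$ is visible from the
origin, and no bounded box contains it. The positive semidefinite part $A_+$ of
$A$ has diagonal entries $\sqrt{n-1}/2$. Hence the intersection cut from the
convex set $\{u: u^\T A_+u\le1\}$ is
\[
  \tfrac{1}{\sqrt2}(n-1)^{1/4}\,\one^\T u\ge1 .
\]
The set $V_2$ consists of the hyperbolas $2u_iu_j=1$ with $A_{ij}=1$, on which
$\one^\T u\ge\sqrt2$. By Example~\ref{ex:bilinear} below, this information alone
proves that $\sqrt2\,\one^\T u\ge1$ is valid. This cut is deeper by a factor of
order $n^{1/4}$.
\end{example}

That few edges of a cone can determine a cut is classical in special cases. If
$g$ is concave, single edges give the cuts of Tuy~\cite{Tuy} and
Balas~\cite{Balas71}. If $g$ is bilinear in two disjoint groups of variables,
pairs of edges play a similar role~\cite{Konno}. Tawarmalani, Richard and
Chung~\cite{TRC} convexify covering constraints whose terms share no variables,
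and Gu, Dey and Richard~\cite{GDR} lift inequalities from low-dimensional
restrictions of bipartite bilinear constraints. For a general quadratic
constraint on a polytope, Santana and Dey~\cite{SD} describe the convex hull, in
general through exponentially many faces. Intersection cuts for quadratic and
polynomial constraints~\cite{BCM,MS,MPS} avoid such an enumeration, but
Example~\ref{ex:intro} shows that a natural one can be far from strongest. We
know of no earlier polynomial-time method that comes within a constant factor of
the strongest cut for a general multilinear constraint on the orthant.

The work closest to ours in technique is on grid search over the
simplex~\cite{BdK,Nesterov,dKLP,dKLS}, see also~\cite{BCCF}. There the error is
measured in the \emph{value} of the polynomial, relative to its range. Such a
bound does not by itself locate the zero set, which is what the validity of a cut
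depends on. An exception is $g=1-p$ with $p$ multilinear and homogeneous, where
Nesterov's argument (see \cite[Section~4]{dKLS}) shows that
$k=O(d/\varepsilon)$ suffices for a relative error $\varepsilon$. We allow no
error in the value of $g$, and $g$ may have terms of all degrees and both signs.
Our lower bound shows that $O(d/\varepsilon)$ is then no longer enough.

\paragraph{Contributions}
For $d\ge2$ and $0<\varepsilon\le1$ let
\[
  \kappa(d,\varepsilon)=\min\big\{d\,\varepsilon^{-4/3},\ d^{3/2}\varepsilon^{-1}\big\}.
\]
For sets of the form \eqref{eq:S} with $I=\emptyset$, we prove that $V_k$
determines the reverse polar up to a relative error $\varepsilon$ in each
coefficient of $u$, for some $k=O(\kappa(d,\varepsilon))$. With integer
variables, $k=O(\kappa(d,\varepsilon)\log(2/\varepsilon))$ suffices
(Theorem~\ref{thm:upper}). The order $\kappa(d,\varepsilon)$ is necessary,
already for multilinear $g$ (Theorem~\ref{thm:lower}). All implied constants are
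absolute.

When $f=0$ and $I=\emptyset$, this yields a polynomial-time approximation scheme
for the deepest cut with non-negative coefficients along a positive direction
(Theorem~\ref{thm:cut}). Under Gap-ETH and for small $\varepsilon$, testing
validity to accuracy $\varepsilon$ needs time
$n^{\Omega(\kappa(d,\varepsilon))}$ (Theorem~\ref{thm:hard}). The results fail
without edge-concavity, with upper bounds on $u$, or with a second constraint
(Remark~\ref{rmk:limits}).

\paragraph{Definitions and notation}
A vector is \emph{$k$-sparse} if its support has at most $k$ elements. For
$\alpha\in\R^n$, the vectors $\alpha^+$ and $|\alpha|$ are its entrywise positive
part and absolute value. The all-ones vector is $\one$, and
\[
  \Delta_n=\{u\in\R^n_+:\nm u=1\},\qquad \Sigma_n=\{u\in\R^n_+:\nm u\le1\}.
\]
Edge-concavity is preserved by scaling variables with positive factors, by
translating them by non-negative amounts, and by fixing some of them at
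non-negative values. Let $g$ be an edge-concave polynomial and let $X\ge0$ be a
random vector with independent coordinates and finite moments. Jensen's
inequality, applied to one coordinate at a time, gives
\begin{equation}\label{eq:jensen}
  \E\,g(X)\le g(\E X).
\end{equation}

\section{Visible points and random grid points}\label{sec:grid}

The main result of this section is Proposition~\ref{prop:crossing}. It bounds the
value of an edge-concave polynomial at a point of $\Sigma_n$ below $\Delta_n$ by
an average of its values at the origin and at rational points of $\Delta_n$.

We first record that sparse visible points generate the sparse part of $S$. This
is the argument of~\cite{Serrano}, applied inside a face.

\begin{lemma}\label{lem:visible}
Let $S$ and $\xlp$ be as in \eqref{eq:S}. If $a^\T(x-\xlp)\ge1$ holds on $V_k$,
then it holds at every $x=(z,u)\in S$ with $u$ $k$-sparse.
\end{lemma}
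\begin{proof}
Since $S$ is closed and $\xlp\notin S$, there is a smallest $\lambda\in(0,1]$
with $\xlp+\lambda(x-\xlp)\in S$. This point is visible and its $u$-part is
$\lambda u$, so it lies in $V_k$. Hence $a^\T(x-\xlp)\ge1/\lambda\ge1$.
\end{proof}

\begin{definition}
Let $x\in\Delta_n$ and $j\ge1$. Let $Y_j$ be the average of $j$ independent
random unit vectors, each equal to the $i$-th unit vector with probability $x_i$.
The \emph{Bernstein approximation} of $g$ is $B_jg(x)=\E\,g(Y_j)$. We also set
$B_0g(x)=g(0)$.
\end{definition}

Note that $Y_j$ is a $j$-sparse point of $\Delta_n$. Put
\[
  P_i(\tau)=\prod_{l=0}^{i-1}(1-l\tau),\qquad i\ge1,
\]
a polynomial of degree $i-1$. The following facts are known, see~\cite{dKLS}.

\begin{lemma}\label{lem:bernstein}
Let $g$ be a polynomial of degree at most $d$ and $x\in\Delta_n$. There is a
univariate polynomial $F$ of degree less than $d$ with $B_jg(x)=F(1/j)$ for all
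$j\ge1$. If $g$ is a square-free monomial of degree $i\ge1$, then
$B_jg(x)=P_i(1/j)\,g(x)$.
\end{lemma}
\begin{proof}
Expand a monomial of degree $i\ge1$ in $Y_j$ as $j^{-i}$ times a sum over
$i$-tuples of samples. The expectation of a summand depends only on which
positions of the tuple use the same sample. A pattern with $b$ distinct samples
occurs $j(j-1)\cdots(j-b+1)$ times. It therefore contributes a constant times
$\tau^{i-b}P_b(\tau)$ at $\tau=1/j$, and this polynomial has degree $i-1$. For a
square-free monomial only the pattern with $b=i$ contributes.
\end{proof}

For $0<\delta<1$ and $\theta=1-\delta$ define
\[
  p_0=\delta,\qquad p_j=\delta\,e^{-\theta j}\frac{(\theta j)^j}{j!}\quad(j\ge1).
\]
To prove the next result we let the point $\theta x$ move along a random path on
which it becomes sparser, and stop it when it first reaches $\Delta_n$. The
reversed martingale that we use is familiar from proofs of ballot theorems, for
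which see~\cite{Takacs}.

\begin{proposition}\label{prop:crossing}
The numbers $p_j$ sum to $1$. For every edge-concave polynomial $g$ and every
$x\in\Delta_n$,
\[
  \sum_{j\ge0}p_j\,B_jg(x)\le g(\theta x),
\]
with equality if $g$ is multilinear.
\end{proposition}
\begin{proof}
Let $X_1,X_2,\dots$ be independent random vectors whose coordinates are
independent Poisson variables with means $\theta x_1,\dots,\theta x_n$. Put
$N_0=0$, $N_j=X_1+\dots+X_j$ and $Z_j=N_j/j$.

Let $j\ge2$. Given $N_j,N_{j+1},\dots$, the coordinates of $N_{j-1}$ are
independent binomial variables, with $(N_j)_i$ trials and success probability
$(j-1)/j$. Thus $Z_{j-1}$ has conditionally independent coordinates and
conditional mean $Z_j$. By \eqref{eq:jensen}, for every $J$ the sequence
$g(Z_J),g(Z_{J-1}),\dots,g(Z_1)$ is a supermartingale. Stop it at the first index
in this order with $\nm{Z_j}\ge1$, or at index $1$ if there is none, and call the
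stopping index $T_J$. Optional stopping and \eqref{eq:jensen} give
\begin{equation}\label{eq:stop}
  \E\,g(Z_{T_J})\le\E\,g(Z_J)\le g(\theta x).
\end{equation}

Let $L$ be the largest $j\ge0$ with $\nm{N_j}\ge j$. It is almost surely finite,
because $\nm{Z_j}\to\theta<1$. From $L\le\nm{N_L}\le\nm{N_{L+1}}\le L$ we get
$\nm{N_L}=L$. Put $Y=Z_L$ if $L\ge1$. If $L=0$, then $N_1=0$, and we put
$Y=Z_1=0$. Then $Z_{T_J}=Y$ whenever $J\ge L$.

If $T_J<J$, then $\nm{N_{T_J}}\le\nm{N_{T_J+1}}\le T_J$. Hence
$\nm{Z_{T_J}}\le\max\{1,\nm{Z_J}\}$ in all cases. The moments of $\nm{Z_J}$ are at
most those of $\nm{X_1}$. So the variables $g(Z_{T_J})$ are uniformly integrable,
and letting $J\to\infty$ in \eqref{eq:stop} yields $\E\,g(Y)\le g(\theta x)$. If
$g$ is multilinear, the same holds for $-g$ and we have equality.

It remains to find the law of $Y$. Taking $g(u)=\one^\T u$ gives
$\Pr(L\ge1)=\theta$, so $\Pr(L=0)=\delta$. The event $L=j$ says that
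$\nm{N_j}=j$ and that $\nm{N_{j+i}-N_j}<i$ for all $i\ge1$. The second condition
is independent of $N_j$ and has probability $\Pr(L=0)$. Hence $\Pr(L=j)=p_j$.
Given $L=j\ge1$, the vector $N_j$ is multinomial with parameters $j$ and $x$, so
$Y$ is distributed as $Y_j$.
\end{proof}

Applied to $g(u)=u_1\cdots u_i$, the proposition and Lemma~\ref{lem:bernstein}
give
\begin{equation}\label{eq:moments}
  \sum_{j\ge1}p_j\,P_i(1/j)=\theta^i\qquad(i\ge1).
\end{equation}

\section{The sparsest approximate generators}\label{sec:sparse}

\subsection{Motivation}

Proposition~\ref{prop:crossing} involves grid points of every sparsity. The tail
of the series cannot be discarded, since it may carry all the negative values of
$g$. However, by Lemma~\ref{lem:bernstein} we may change the weights $p_j$,
$j\ge1$, as long as we preserve the moments of $1/j$ of order less than $d$.

\begin{example}\label{ex:bilinear}
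Let $d=2$, so that $F$ in Lemma~\ref{lem:bernstein} is affine. By
\eqref{eq:moments}, $\sum_{j\ge1}p_j=\theta$ and
$\sum_{j\ge1}p_j/j=\theta\delta$. Therefore
\begin{equation}\label{eq:affine}
  \sum_{j\ge1}p_jF(1/j)=\theta F(\delta)\qquad\text{for affine }F.
\end{equation}
For $\delta=1/k$ with $k\ge2$ we obtain
$\delta g(0)+\theta B_kg(x)\le g(\theta x)$. If $g(0)>0\ge g(\theta x)$, then
$g\le0$ at some $k$-sparse point of $\Delta_n$. Now let $f=0$, $I=\emptyset$ and
$\alpha>0$. Scaling the variables and using Lemma~\ref{lem:visible}, we see that
if $\alpha^\T u\ge1$ holds on $V_k$, then $\frac{k}{k-1}\alpha^\T u\ge1$ holds on
$S$.
\end{example}

For higher degrees we are led to a problem in one variable.

\begin{question}\label{q:quadrature}
For which $k$ are there $q_1,\dots,q_k\ge0$ such that
\begin{equation}\label{eq:quadrature}
  \sum_{j=1}^kq_jF(1/j)=\sum_{j\ge1}p_jF(1/j)
\end{equation}
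for all polynomials $F$ of degree less than $d$?
\end{question}

We will show that the threshold has order $\kappa(d,\delta)$, and that both halves
of this answer carry over to the reverse polar.

\subsection{Preliminaries}

Throughout this subsection $d\ge2$ and $0<\delta\le\frac12$. Let
$\gamma=-\ln\theta-\delta$, so that $\delta^2/2\le\gamma\le\delta^2$. Stirling's
bounds $\sqrt{2\pi j}\le j!\,(e/j)^j\le e\sqrt j$ give
\begin{equation}\label{eq:stirling}
  \frac{\delta e^{-\gamma j}}{e\sqrt j}\le p_j\le\frac{\delta e^{-\gamma j}}{\sqrt{2\pi j}}
  \qquad(j\ge1).
\end{equation}
Since $\sum_{i\ge1}i^{-1/2}e^{-\gamma i}\le\sqrt{\pi/\gamma}$, it follows that
\begin{equation}\label{eq:tail}
  \sum_{j>k}p_j\le e^{-\gamma k}.
\end{equation}
Write $\kappa=\kappa(d,\delta)$ and $\mu=\max\{1,d\delta^{2/3}\}$. Then
\begin{equation}\label{eq:mu}
  d\le\kappa=\frac{d^{3/2}}{\delta\sqrt\mu},\qquad
  \delta^2\kappa\le\mu,\qquad \frac{d^3}{\kappa}\le\mu^2,
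\end{equation}
and the last two inequalities are equalities if $\mu>1$.

We will move the tail of $(p_j)$ to small indices by extrapolation. This creates
negative weights, which the $p_j$ have to absorb. Unevenly spaced integer nodes
are a known way to keep extrapolation weights small, see for
instance~\cite{LKW}. We also choose the nodes at random, so that the negative
weights are spread over many indices.

\begin{lemma}\label{lem:extrapolation}
Let $K\ge32d$ be an integer, $\Lambda=32d^3/K$ and $\tau\in[0,1/K]$. There are
real numbers $c_1(\tau),\dots,c_K(\tau)$ such that
$F(\tau)=\sum_{j\le K}c_j(\tau)F(1/j)$ for all polynomials $F$ of degree at most
$d$, and
\[
  c_j(\tau)\ge-50\,e^{10\sqrt\Lambda}\,\frac{d^{3/2}}{K\sqrt j}.
\]
\end{lemma}
\begin{proof}
Let $M=\lfloor\sqrt\Lambda\rfloor\le d$. We choose random integers
$K\ge j_0>\dots>j_d\ge1$ of two kinds.

\emph{Outer nodes.} Let $h=\lfloor K/(2M+2)\rfloor\ge K/(4M+4)$ and let $s$ be
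uniform in $\{0,\dots,h-1\}$. Put $j_m=K-mh-s$ for $0\le m\le M$. These nodes lie
in $(K/2,K]$, and a given integer is one of them with probability at most $1/h$.

\emph{Inner nodes.} Let $\xi$ be uniform in $[0,\frac12]$. For $M<m\le d$ put
\[
  a_m=m-\xi,\qquad j_m=\lceil 2d^3/a_m^2-d\,\rceil .
\]
As $m/2\le a_m\le d$ and $m^2>\Lambda$, we have
\begin{equation}\label{eq:inner}
  d\le j_m\le\frac{8d^3}{m^2}=\frac{\Lambda K}{4m^2}<\frac K4 .
\end{equation}
For $M<m<d$ we have $d(a_{m+1}^2-a_m^2)\ge d\,a_{m+1}\ge a_{m+1}^2$, and so
\[
  a_{m+1}^2j_{m+1}\le2d^3-(d-1)a_{m+1}^2\le2d^3-d\,a_m^2\le a_m^2j_m .
\]
Since $a_m/a_{m+1}\le m/(m+1)$, the numbers $m^2j_m$ are non-increasing along the
inner nodes. The variables $a_m$ have density $2$ on disjoint intervals. Hence a
given integer $j\ge1$ is an inner node with probability at most twice the length
of $\{a>0: j-1<2d^3/a^2-d\le j\}$, that is, at most
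\begin{equation}\label{eq:prob}
  2\sqrt{2d^3}\big((j+d-1)^{-1/2}-(j+d)^{-1/2}\big)\le\sqrt2\,(d/j)^{3/2}.
\end{equation}

Lagrange interpolation at the points $1/j_m$ gives
$F(\tau)=\sum_lL_lF(1/j_l)$. Because $0\le\tau\le1/j_m$ for all $m$,
\begin{equation}\label{eq:lagrange}
  L_l=\prod_{m\ne l}\frac{1/j_m-\tau}{1/j_m-1/j_l},\qquad
  |L_l|\le\prod_{m\ne l}\frac{j_l}{|j_m-j_l|}.
\end{equation}
Let $c_j(\tau)$ be the expected coefficient of $F(1/j)$ in this formula. It
remains to bound it from below.

Let $j_l$ be an inner node. By the monotonicity of $m^2j_m$, the factor in
\eqref{eq:lagrange} of another inner node $j_m$ is at most $m^2/|m^2-l^2|$. Now
\[
  \prod_{1\le m\le d,\ m\ne l}\frac{m^2}{|m^2-l^2|}=\frac{2(d!)^2}{(d-l)!\,(d+l)!}\le2,
\]
and each term with $m\le M$ in this product is at least $m^2/l^2$. So the inner
factors multiply to at most $2l^{2M}/(M!)^2$. By \eqref{eq:inner}, each of the
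$M+1$ outer factors is at most $4j_l/K\le\Lambda/l^2$. Thus
\[
  |L_l|\le\frac{8j_l}{K}\,\frac{\Lambda^M}{(M!)^2}\le\frac{8j_l}{K}\,e^{2\sqrt\Lambda}.
\]
Together with \eqref{eq:prob}, this proves the claim for $j\le K/2$.

Let $j_l$ be an outer node. If $M=0$, then $l=0$ and $L_0\ge0$, so there is
nothing to prove. Let $M\ge1$. The other outer factors multiply to at most
\[
  \frac{(4M+4)^M}{l!\,(M-l)!}\le\frac{8^M(M+1)^M}{M!}\le8^Me^{M+1}.
\]
For an inner node $j_m$ we have $j_m/j_l\le\Lambda/(2m^2)\le\frac12$, so its
factor is at most $e^{\Lambda/m^2}$. These factors multiply to at most
$e^{\Lambda/M}\le e^{4M}$. Hence $|L_l|\le e^{9M}$, and for $j>K/2$ we get
\[
  |c_j(\tau)|\le e^{9M}/h\le8Me^{9M}/K\le8e^{10M}/K .
\]
Finally, $M\ge1$ implies $j\le K\le32d^3$, so $8\le50\,d^{3/2}/\sqrt j$.
\end{proof}

The next two lemmata answer Question~\ref{q:quadrature}.

\begin{lemma}\label{lem:quadrature}
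For $k=2\lceil1000\kappa\rceil$ there are $q_1,\dots,q_k\ge0$ that satisfy
\eqref{eq:quadrature}.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:extrapolation} with $K=k/2$. Put
$q_j=p_j+\sum_{i>k}p_i\,c_j(1/i)$ for $j\le K$ and $q_j=p_j$ for $K<j\le k$. The
series converge, since the coefficients in \eqref{eq:lagrange} are bounded
uniformly in $\tau$, and \eqref{eq:quadrature} holds. By \eqref{eq:stirling} and
\eqref{eq:tail}, for $j\le K$,
\[
  q_j\ge\frac{\delta e^{-\gamma K}}{e\sqrt j}
       -e^{-2\gamma K}\,50\,e^{10\sqrt\Lambda}\frac{d^{3/2}}{K\sqrt j}.
\]
By \eqref{eq:mu} we have $d^{3/2}/(\delta K)\le\sqrt\mu/1000$ and
$\sqrt\Lambda\le0.18\mu$. So $q_j\ge0$ provided that
\[
  \tfrac{e}{20}\sqrt\mu\;e^{1.8\mu-\gamma K}\le1 .
\]
If $\mu=1$, this holds because $e^{2.8}<20$. If $\mu>1$, it holds because
$\gamma K\ge500\,\delta^2\kappa=500\mu$.
\end{proof}

\begin{lemma}\label{lem:witness}
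If $1\le k\le10^{-6}\kappa$, there is a polynomial $F$ of degree less than $d$
with $F(1/j)\ge0$ for $j=1,\dots,k$ and $\sum_{j\ge1}p_jF(1/j)<0$.
\end{lemma}
\begin{proof}
If $k<d$, take $F=-P_{k+1}$. If $d\le4$, then $\kappa\le8/\delta$, so
$k<1/\delta$, and $F(\tau)=\tau-1/k$ works by \eqref{eq:affine}.

Let $k\ge d\ge5$ and $D=\lfloor(d-2)/3\rfloor\ge d/7$. Let $U$ be the polynomial
of degree $D$ with
\[
  U(\sin^2\phi)=\frac1{2D+1}\sum_{i=-D}^D\cos(2i\phi)
  =\frac{\sin((2D+1)\phi)}{(2D+1)\sin\phi},
\]
and put
\[
  F(\tau)=\Big(\tau-\frac1k\Big)\;U\Big(D\tau-\frac Dk\Big)^2\;P_{D+1}(\tau).
\]
The degree of $F$ is $3D+1<d$. The value $P_{D+1}(1/j)$ lies in $[0,1]$ and is
zero for $j\le D$. So $F(1/j)\ge0$ for $j\le k$, and $F(1/j)\le0$ for $j>k$.

\emph{The positive part.} For $t\in(0,1]$ we have
$U(t)^2\le\min\{1,1/(4D^2t)\}$. Hence $F(1/j)\le\min\{1/j,1/(4D^3)\}$ for
$j\le k$. Splitting the sum at $j=4D^3$ and using \eqref{eq:stirling}, we obtain
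\begin{equation}\label{eq:positive}
  \sum_{j=1}^kp_jF(1/j)\le\frac{2\delta}{\sqrt{2\pi}\,D^{3/2}}\le\frac{19\,\delta}{d^{3/2}}.
\end{equation}

\emph{The negative part.} Let $J=\lceil2\mu/\delta^2\rceil\le3\mu/\delta^2$. By
\eqref{eq:mu}, $J\ge2k\ge2D$. By \eqref{eq:stirling},
\[
  \sum_{J\le j<2J}p_j\ge\frac\delta e\sqrt{J/2}\;e^{-2\gamma J}\ge e^{-7\mu}.
\]
Let $j\ge J$. Then $1/j-1/k\le-1/(2k)$. Since $d\delta\le\mu$, we also have
$P_{D+1}(1/j)\ge e^{-2D^2/J}\ge e^{-\mu}$. Write $D/k-D/j=\sinh^2\psi$ with
$\psi>0$. This number lies in $[D/(2k),1]$, so
$\psi\ge\frac12\sinh\psi\ge\sqrt{D/(8k)}$. The mean of $2|i|$ over
$-D\le i\le D$ is at least $D$, so the convexity of $\cosh$ gives
\[
  U(-\sinh^2\psi)=\frac1{2D+1}\sum_{i=-D}^D\cosh(2i\psi)\ge\cosh(D\psi)\ge\tfrac12e^{D\psi}.
\]
Altogether,
\[
  -\sum_{j>k}p_jF(1/j)\ge\frac1{8k}\exp\Big(\sqrt{D^3/(2k)}-8\mu\Big).
\]
If $\mu=1$, the exponent is at least $-8$. If $\mu>1$, then $d^3/\kappa=\mu^2$
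gives $\sqrt{D^3/(2k)}\ge1000\mu/\sqrt{686}\ge8\mu$, and the exponent is
non-negative. As $1/k\ge10^6\delta/d^{3/2}$, the right-hand side is at least
$\frac18\,10^6e^{-8}\,\delta/d^{3/2}>40\,\delta/d^{3/2}$. This exceeds
\eqref{eq:positive}.
\end{proof}

The last lemma handles variables whose cut coefficient is zero or negative.

\begin{lemma}\label{lem:negative}
Let $g$ be an edge-concave polynomial of degree at most $d$, let $u\in\R^n_+$,
and let $b\in\R^n$ be either zero or strictly positive. There is a $d$-sparse
$u'\in\R^n_+$ with $g(u')\le g(u)$ and $b^\T u'\ge b^\T u$.
\end{lemma}
\begin{proof}
Suppose that $g$ is unbounded below on a face of $\R^n_+$ of dimension at most
$d$. A sequence in that face along which $g\to-\infty$ has norm tending to
infinity, so a late member of it will do.

Otherwise, $g$ is affine in each variable on every such face, because a concave
polynomial on $\R_+$ that is bounded below is affine. Every monomial of $g$
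survives on one of these faces, so $g$ is multilinear. No non-constant monomial
has a negative coefficient, since otherwise $g\to-\infty$ along the indicator
vector of its variables. Thus $g(u)\ge g(0)+c^\T u$ with $c=\nabla g(0)\ge0$, and
equality holds at $1$-sparse points. If $b=0$, take $u'=0$. If $b>0$, choose $i$
minimizing $c_i/b_i$, and let $u'$ have the single entry $u_i'=b^\T u/b_i$.
\end{proof}

\subsection{Results}

From now on $d\ge2$, $0<\varepsilon\le1$, and
\[
  \theta=\frac1{1+\varepsilon},\qquad
  \delta=1-\theta\in[\varepsilon/2,\varepsilon],\qquad
  k(\varepsilon)=6002\,\kappa(d,\varepsilon).
\]
Then $\delta\le\frac12$ and
$\kappa(d,\varepsilon)\le\kappa(d,\delta)\le2^{4/3}\kappa(d,\varepsilon)$. For
$\alpha>0$ and $m\in\Z^n_+\setminus\{0\}$ define the vector $r_m$ by
\[
  (r_m)_i=\frac{m_i}{\alpha_i\nm m},
\]
so that $\alpha^\T r_m=1$. We also put $r_0=0$.

\begin{proposition}\label{prop:sparsify}
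Let $g$ be an edge-concave polynomial of degree at most $d$ and $u\in\R^n_+$.
\begin{enumerate}
\item If $\alpha>0$, there is $m\in\Z^n_+$ with
$\nm m\le6000\,\kappa(d,\varepsilon)$ such that
$u'=(1+\varepsilon)(\alpha^\T u)\,r_m$ satisfies $g(u')\le g(u)$.
\item For every $\alpha\in\R^n$ there is a $k(\varepsilon)$-sparse $u'\in\R^n_+$
with
\[
  \supp u'\subseteq\supp u,\qquad g(u')\le g(u),\qquad
  \alpha^\T u'\le(\alpha+\varepsilon\alpha^+)^\T u .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
For the first part we may assume $u\ne0$. After scaling the variables,
$\alpha=\one$ and $u=\theta x$ with $x\in\Delta_n$. Let
$k=2\lceil1000\,\kappa(d,\delta)\rceil\le6000\,\kappa(d,\varepsilon)$.
Proposition~\ref{prop:crossing} and Lemmata~\ref{lem:bernstein}
and~\ref{lem:quadrature} give
\[
  p_0\,g(0)+\sum_{j=1}^kq_j\,B_jg(x)\le g(u).
\]
Taking $F=1$ in \eqref{eq:quadrature} shows that the weights sum to $1$. So the
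left-hand side is a convex combination of values $g(r_m)$ with $\nm m\le k$, and
one of these is at most $g(u)$.

For the second part, restrict $g$ to the variables in $\supp u$ and split them
into three groups by the sign of $\alpha_i$. Treat one group at a time, keeping
the others fixed. Use the first part for the positive group, and
Lemma~\ref{lem:negative} with $b=-\alpha$ for the other two. The result has at
most $6000\,\kappa(d,\varepsilon)+2d\le k(\varepsilon)$ non-zero entries.
\end{proof}

We can now prove our main result. For integer variables we sparsify the
fractional part again and again, an idea borrowed from the bin packing algorithm
of Karmarkar and Karp~\cite{KK}.

\begin{theorem}\label{thm:upper}
Let $S$ and $\xlp$ be as in \eqref{eq:S}, where $g(z,\cdot)$ is an edge-concave
polynomial of degree at most $d$ for each $z\in\Omega$. Suppose that
\[
  \beta^\T(z-\bar z)+\alpha^\T u\ge1\qquad\text{for all }(z,u)\in V_k .
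\]
\begin{enumerate}
\item If $I=\emptyset$ and $k\ge k(\varepsilon)$, then
$\beta^\T(z-\bar z)+(\alpha+\varepsilon\alpha^+)^\T u\ge1$ is valid for $S$.
\item If $I$ is arbitrary and $k\ge(2+\log_2(3/\varepsilon))\,k(\varepsilon/3)$,
then $\beta^\T(z-\bar z)+(\alpha+\varepsilon|\alpha|)^\T u\ge1$ is valid for $S$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(z,u)\in S$. In the first case, Proposition~\ref{prop:sparsify} applied to
$g(z,\cdot)$ gives a $k$-sparse $u'$ with $(z,u')\in S$. By
Lemma~\ref{lem:visible},
\[
  1\le\beta^\T(z-\bar z)+\alpha^\T u'
   \le\beta^\T(z-\bar z)+(\alpha+\varepsilon\alpha^+)^\T u .
\]

For the second case let $T=\lfloor\log_2(1/\varepsilon)\rfloor$ and
$s=|\alpha|^\T u$. We construct a $(T+2)k(\varepsilon)$-sparse $u'$ with
$(z,u')\in S$ and $\alpha^\T u'\le\alpha^\T u+3\varepsilon s$. The claim then
follows as before, after replacing $\varepsilon$ by $\varepsilon/3$.

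Put $a=s/((T+1)k(\varepsilon))$. Freeze all coordinates with $u_i=0$ or
$|\alpha_i|u_i>a$. At most $(T+1)k(\varepsilon)$ of them are non-zero. Every
other coordinate $i\in I$ has $u_i\ge1$, and therefore $|\alpha_i|\le a$. Apply
Proposition~\ref{prop:sparsify} to the coordinates that are not frozen. This
gives a point $v$ with $g(z,v)\le0$ and
$\alpha^\T v\le\alpha^\T u+\varepsilon s$. It is $(T+2)k(\varepsilon)$-sparse,
and at most $k(\varepsilon)$ of its coordinates in $I$ are fractional.

Let $\varepsilon_t=2^t\varepsilon$ for $0\le t\le T$. By the definition of
$\kappa$, we have $\varepsilon_tk(\varepsilon_t)\le\varepsilon k(\varepsilon)$.
For $t=1,\dots,T$ we do the following. Write $v=w+y$, where $y$ consists of the
fractional parts of the coordinates in $I$. By induction $y$ is
$k(\varepsilon_{t-1})$-sparse, so $|\alpha|^\T y\le a\,k(\varepsilon_{t-1})$.
Apply Proposition~\ref{prop:sparsify} with accuracy $\varepsilon_t$ to the
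polynomial $g(z,w+\cdot)$ and the point $y$, and replace $v$ by $w+y'$. Now at
most $k(\varepsilon_t)$ coordinates in $I$ are fractional. Neither $\supp v$ nor
$g(z,v)$ has grown, and $\alpha^\T v$ has grown by at most
\[
  \varepsilon_t\,a\,k(\varepsilon_{t-1})\le2a\,\varepsilon k(\varepsilon).
\]

Finally, round the remaining fractional coordinates in $I$ one at a time. By
concavity, one of the two neighboring integers does not increase $g$. As
$\varepsilon_T>\frac12$, this adds at most
$a\,k(\varepsilon_T)\le2a\,\varepsilon k(\varepsilon)$ to $\alpha^\T v$. The total
increase is at most
$\varepsilon s+2(T+1)a\,\varepsilon k(\varepsilon)=3\varepsilon s$.
\end{proof}

Conversely, a polynomial as in Lemma~\ref{lem:witness} can be turned into a
multilinear constraint. To locate the minimum of a symmetric multilinear function
we use a classical argument, see Hoeffding~\cite{Hoeffding}.

\begin{theorem}\label{thm:lower}
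Let $1\le k\le10^{-6}\kappa(d,\varepsilon)$. For all large $n$ there is a
multilinear polynomial $g$ of degree at most $d$ with $g(0)>0$ such that, for
$S=\{u\in\R^n_+:g(u)\le0\}$ and $\xlp=0$, the inequality $\one^\T u\ge1$ holds on
$V_k$, but $(1+\varepsilon)\one^\T u\ge1$ is not valid for $S$.
\end{theorem}
\begin{proof}
Take $F$ from Lemma~\ref{lem:witness} and write $F=\sum_{i=1}^db_iP_i$. By
\eqref{eq:moments}, $\sum_ib_i\theta^i<0$. Hence there is $\eta$ with
\begin{equation}\label{eq:strict}
  \eta>0,\qquad \eta+\sum_ib_iP_i(1/j)>0\quad(1\le j\le k),\qquad
  \eta+\sum_ib_i\theta^i<0 .
\end{equation}
Let $e_i$ be the elementary symmetric polynomial of degree $i$ in $n$ variables,
and put
\[
  g_n=\eta+\sum_{i=1}^db_i\,i!\,e_i .
\]
At a point with $j$ entries equal to $t/j$ and all others zero, $g_n$ has the
value $\eta+\sum_ib_it^iP_i(1/j)$. So $g_n(\theta\one/n)<0$ for large $n$. By
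continuity, $S$ contains a point with $\one^\T u<\theta$.

It remains to show that $g_n>0$ at all $k$-sparse points of $\Sigma_n$. By
symmetry we may minimize $g_k$ over $\Sigma_k$. Let $u$ be a minimizer with
smallest support. Suppose that $0<\nm u<1$. Then a positive coordinate can move
in both directions, so the affine function of this coordinate is constant. We
could set the coordinate to zero, a contradiction. Suppose next that $u$ has two
different positive entries, say $u_1$ and $u_2$. As a function of these two,
$g_k=A+B(u_1+u_2)+Cu_1u_2$. Stationarity in the direction $(1,-1)$ forces $C=0$.
We could then replace $(u_1,u_2)$ by $(u_1+u_2,0)$, again a contradiction. Thus
$u=0$, or $u$ has $j\le k$ entries equal to $1/j$. In both cases $g_k(u)>0$ by
\eqref{eq:strict}.
\end{proof}

\begin{remark}
By \eqref{eq:affine}, the same construction works with $F(\tau)=\tau-1/k$
whenever $\delta<1/k$. So for $d=2$ the factor $k/(k-1)$ of
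Example~\ref{ex:bilinear} is exactly optimal.
\end{remark}

\section{Applications to MINLP}\label{sec:minlp}

In this section $d$ and $\varepsilon$ are fixed, $I=\emptyset$, and all data are
rational. Edge-concavity is assumed and is not checked by the algorithms.

\subsection{Computing cuts}

Theorem~\ref{thm:upper} reduces the validation of a cut to polynomially many
problems of fixed dimension.

\begin{corollary}
In \eqref{eq:S}, let $\Omega$ be a box of fixed dimension $f$ and let $g$ be a
polynomial of fixed degree in $(z,u)$. Given $(\beta,\alpha)$, one can conclude in
polynomial time either that $(\beta,\alpha)\notin S^{\xlp}$ or that
$(\beta,\alpha+\varepsilon\alpha^+)\in S^{\xlp}$.
\end{corollary}
\begin{proof}
Let $k=\lceil k(\varepsilon)\rceil$. For each support of size at most $k$, decide
whether a point of $S$ with $u$ supported there violates the cut. This is a
system of polynomial inequalities in at most $f+k$ variables, so it can be decided
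in polynomial time~\cite{Renegar}. If there is no such point, apply
Theorem~\ref{thm:upper}.
\end{proof}

Now let $f=0$, so that $S=\{u\in\R^n_+:g(u)\le0\}$ and $g(0)>0$. For $\alpha>0$
put
\[
  \varphi(\alpha)=\inf\{\alpha^\T u:u\in S\}\in(0,\infty].
\]
The cut $\alpha^\T u\ge1$ is valid if and only if $\varphi(\alpha)\ge1$. It meets
the ray in a direction $w>0$ at step length $1/w^\T\alpha$, so a deepest cut along
$w$ minimizes $w^\T\alpha$. In this case it is enough to compute visible points
along explicit rays. The second part of the next theorem uses the multiplicative
update of Garg and K\"onemann~\cite{GK}.

\begin{theorem}\label{thm:cut}
Let $g$ be an edge-concave polynomial of degree at most $d$ with $g(0)>0$, and let
$S=\{u\in\R^n_+:g(u)\le0\}$. In time $n^{O(\kappa(d,\varepsilon))}$ times a
polynomial in the input size, one can decide whether $S$ is empty and, if it is
not,
\begin{enumerate}
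\item given $\alpha>0$, find a visible point $u$ with
$\alpha^\T u\le(1+\varepsilon)\varphi(\alpha)$;
\item given $w>0$, find a valid cut $\hat\alpha^\T u\ge1$ with $\hat\alpha\ge0$
such that $w^\T\hat\alpha\le(1+\varepsilon)\,w^\T\alpha^*$ for every valid cut
$(\alpha^*)^\T u\ge1$ with $\alpha^*\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For each $m\in\Z^n_+$ with $1\le\nm m\le k(\varepsilon)$, isolate the smallest
positive root $t_m$ of $t\mapsto g(tr_m)$, if there is one. Then $t_mr_m$ is a
visible point and $\alpha^\T(t_mr_m)=t_m$. If $S\ne\emptyset$, apply
Proposition~\ref{prop:sparsify} to a point that attains $\varphi(\alpha)$. We
obtain $m$ with $g((1+\varepsilon)\varphi(\alpha)r_m)\le0$. Since $g(0)>0$, we
have $m\ne0$ and $t_m\le(1+\varepsilon)\varphi(\alpha)$. This decides emptiness
and proves the first part.

For the second part assume $\varepsilon\le\frac12$. Run the first part with
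accuracy $\varepsilon/4$, and round both its input and the root upwards by a
factor of at most $1+\varepsilon/4$. This returns a rational $u\in S+\R^n_+$ with
$\alpha^\T u\le(1+\varepsilon)\varphi(\alpha)$, and it keeps the encoding lengths
below polynomial. The vector $(1+\varepsilon)\alpha/\alpha^\T u$ then defines a
valid cut.

Start with $\alpha_i=1/w_i$ and repeat the following step
$T=\lceil n\ln(2n)/\varepsilon^2\rceil$ times. Compute $u$ and record the cut
just described. Put $\lambda=1/\max_i(u_i/w_i)$, and multiply each $\alpha_i$ by
$1+\varepsilon\lambda u_i/w_i$. Let $\hat\alpha$ be the recorded cut with the
smallest value $v=w^\T\hat\alpha$.

One step increases $w^\T\alpha$ by
$\varepsilon\lambda\,\alpha^\T u\le\varepsilon(1+\varepsilon)\lambda\,w^\T\alpha/v$.
Let $\ell=\max_i\sum\lambda u_i/w_i$, where the sum runs over all steps. Then
$\ell\ge T/n$. Since $1+\varepsilon t\ge(1+\varepsilon)^t$ for $t\in[0,1]$, the
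final vector $\alpha$ satisfies
\[
  (1+\varepsilon)^\ell\le w^\T\alpha\le
  n\exp\Big(\varepsilon(1+\varepsilon)\sum\lambda\big/v\Big).
\]
For a valid $\alpha^*\ge0$ we have
$\sum\lambda\le\sum\lambda\,u^\T\alpha^*\le\ell\,w^\T\alpha^*$. Taking logarithms
and dividing by $\ell$ gives
\[
  \varepsilon-\varepsilon^2/2\le\varepsilon^2+\varepsilon(1+\varepsilon)\,w^\T\alpha^*/v .
\]
Thus $v\le\frac{1+\varepsilon}{1-3\varepsilon/2}\,w^\T\alpha^*$, and it remains to
divide $\varepsilon$ by a constant.
\end{proof}

The grid does not depend on $g$. It therefore convexifies all multilinear terms
of a problem at once, with no error in their values.

\begin{corollary}
Let $\Phi(u)$ be the vector of all square-free monomials of degree at most $d$.
Let $Q$ be the convex hull of $\Phi(0)$ and the points $\Phi(m/\nm m)$ with
$m\in\Z^n_+$ and $1\le\nm m\le k(\varepsilon)$. Then
\[
  \conv\Phi\big(\tfrac1{1+\varepsilon}\Sigma_n\big)\subseteq Q\subseteq\conv\Phi(\Sigma_n).
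\]
\end{corollary}
\begin{proof}
Only the first inclusion needs an argument. A linear function of $\Phi(u)$ is a
multilinear polynomial $g$. As in the proof of Theorem~\ref{thm:lower}, its
minimum over $\theta\Sigma_n$ is attained at $0$ or on $\theta\Delta_n$. By
Proposition~\ref{prop:sparsify} with $\alpha=\one$, this minimum is at least the
minimum of the linear function over $Q$.
\end{proof}

\subsection{Limits of the approach}

Theorem~\ref{thm:lower} concerns methods that inspect sparse points. Under a
complexity assumption, the same exponent applies to every algorithm. The Gap
Exponential Time Hypothesis (Gap-ETH) states that, for some $c>0$, no algorithm
distinguishes in time $O(2^{cn})$ satisfiable 3-SAT formulas on $n$ variables from
those in which every assignment violates a fraction $c$ of the clauses.
Chalermsook et al.~\cite[Section~5.1]{CCK} deduce from it that there are
$c_0,r_0>0$ with the following property. For all integers $q\ge r\ge r_0$, no
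algorithm distinguishes in time $O(n^{c_0r})$ the $n$-vertex graphs with a clique
of size $q$ from those with no clique of size $r$.

\begin{theorem}\label{thm:hard}
Assume Gap-ETH. There are constants $c,\varepsilon_0>0$ such that, for all $d\ge2$
and $\varepsilon\le\varepsilon_0$, no algorithm distinguishes
$\varphi(\one)<1/(1+\varepsilon)$ from $\varphi(\one)>1$ in time
$O(n^{c\,\kappa(d,\varepsilon)})$. This holds for multilinear $g$ of degree at
most $d$ whose coefficients have $O(\log n)$ bits.
\end{theorem}
\begin{proof}
Let $k=\lfloor10^{-6}\kappa(d,\varepsilon)\rfloor$ and take $g_n$ from the proof
of Theorem~\ref{thm:lower}. The inequalities \eqref{eq:strict} are strict, so we
may take $\eta$ and the $b_i$ rational. They do not depend on $n$. Fix $q>k$ with
$g_q(\theta\one/q)<0$. That proof gives $\sigma>0$, independent of $n$, such that
$g_n\ge\sigma$ at all $k$-sparse points of $\Sigma_n$. Put $R=\sum_ii|b_i|$. Since
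$0\le i!\,e_i\le1$ on $\Sigma_n$, we have $g_n\ge-R$ there, and all partial
derivatives of $g_n$ are at most $R$ in absolute value.

Given a graph $G$ with $n$ vertices, let $\rho=\sigma/(2Rn)$ and
\[
  g(u)=g_n(u)+\frac{2R}{\rho^2}\sum_{i<j,\ ij\notin E(G)}u_iu_j .
\]
If $G$ has a clique of size $q$, then $g=g_q$ on its coordinates, and
$\varphi(\one)<\theta$. Suppose that $G$ has no clique of size $k+1$, and let
$u\in\Sigma_n$. If two non-adjacent vertices have entries above $\rho$, then
$g(u)\ge-R+2R>0$. Otherwise at most $k$ entries exceed $\rho$. Setting the others
to zero changes $g_n$ by at most $Rn\rho=\sigma/2$, so $g(u)\ge\sigma/2$. Hence
$\varphi(\one)>1$.

The polynomial $g$ can be written down in time $O(n^{d+1})$. Take
$c=10^{-6}c_0$. Since $\kappa(d,\varepsilon)\ge d/\varepsilon$, a small
$\varepsilon_0$ ensures $k\ge r_0$ and $d+1\le c\,\kappa(d,\varepsilon)$. The
result of~\cite{CCK} with $r=k+1$ completes the proof.
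\end{proof}

\begin{remark}\label{rmk:limits}
None of the three main restrictions in \eqref{eq:S} can be dropped. In each case
below there may be feasible points but no $k$-sparse ones, and deciding
feasibility is NP-hard. Let $A$ be the adjacency matrix of a graph $G$ and let
$r\ge2$ be an integer. The first two statements follow from the theorem of Motzkin
and Straus~\cite{MotzkinStraus}.
\begin{enumerate}
\item \emph{Edge-concavity.} The inequality
$1+u^\T u+u^\T Au-(\one^\T u)^2/(r-1)\le0$ has a solution $u\ge0$ if and only if
$G$ has a stable set of size $r$.
\item \emph{A single constraint.} The system $1-1/r-u^\T Au\le0$,
$\one^\T u\le1$ has a solution $u\ge0$ if and only if $G$ has a clique of size
$r$.
\item \emph{No upper bounds.} The inequality $r-\one^\T u+u^\T Au\le0$ has a
solution in $[0,1]^n$ if and only if $G$ has a stable set of size $r$.
\end{enumerate}
In all three cases every solution has at least $r$ non-zero entries.
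\end{remark}

\section{Conclusions and outlook}

For the corner relaxation of one edge-concave polynomial constraint, the sparse
visible points determine the reverse polar up to a relative error $\varepsilon$.
For continuous variables, the sparsity required has order
$\min\{d\varepsilon^{-4/3},d^{3/2}\varepsilon^{-1}\}$, whatever the dimension and
the coefficients. For this class and fixed $d$, this answers the first question
of~\cite{Serrano} in an approximate sense: there is a tighter domain, and it can
be exploited in polynomial time when few variables are away from their bounds.

Several questions remain. We do not know whether the logarithmic factor for
integer variables is necessary. Our constants are exact for $d=2$, but for larger
$d$ they are far too large for computation. The best weights in
Question~\ref{q:quadrature} can be found by linear programming, and it would be
useful to tabulate them for small $d$ and $k$. Finally, it is open which classes
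of constraints allow the upper bounds on $u$ to be kept.

\end{document}
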